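\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{\bf A Short Proof of the FGSDAR Error Bounds for Functional Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Fan, Li and Zhu (2026) select instruments for a functional exposure by Functional Group Support Detection and Root Finding (FGSDAR). Their main theorem states that the iterates approach the true coefficient functions geometrically, up to a statistical error. We derive its two error bounds from one identity and the triangle inequality. After each refit, the error of the selection scores solves an equation in which it appears on both sides, and a single norm estimate then controls the iteration. Some repairs to the statement are unavoidable: the printed contraction constant always exceeds one, and the printed probability bound is false under the printed assumptions. With blockwise scaling of the scores, our constant is below one whenever the restricted isometry constant of order $2J$ is below $1/3$. We prove the probability bound at the stated rate under the tail condition used in the original proof. A short proof of the identification theorem is included.
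\end{abstract}

\section{Introduction}

The Functional Linear Structural Equation Model (FLSEM) of Li et al.\ (2026) links scalar covariates $X_i\in\mathbb R^p$, an image $Z_i$ and an outcome $Y_i$. Its linear form is
\begin{equation}\label{model}
Y_i=X_i^\top\beta+\int_{\mathcal T}Z_i(t)B(t)\,dt+\epsilon_i,
\qquad Z_i(t)=X_i^\top C^*(t)+E_i(t).
\end{equation}
Since $\epsilon_i$ and $E_i$ may be correlated, estimating $B$ requires instruments. These are found by fitting the second equation with FGSDAR, which alternates between choosing $J$ covariates and running kernel ridge regression on them.

The central guarantee for this procedure is Theorem 2 of Li et al.\ (2026), which we take as their main theorem. It bounds the signal missed by the active set and the estimation error at every iteration. The original proof follows eight auxiliary index sets, estimates the primal and dual variables separately, and imports three lemmas from Huang et al.\ (2018). This paper makes three contributions.

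(C1) We prove both iteration bounds by an argument of about fifteen lines that invokes no earlier result on sparse recovery. It covers any starting point and any sparsity level $J$ at least as large as the true one.

(C2) We bound the statistical error by testing the normal equation against its own solution. No eigenfunction expansion or trace calculation is needed.

(C3) We list the places where our statement differs from the printed one and show why the printed version cannot be kept.

\subsection{Related Work}

FGSDAR is a functional version of hard thresholding pursuit (Foucart, 2011a), also known as support detection and root finding (Huang et al., 2018). Write $\delta_s$ for the restricted isometry constant of order $s$. The shortest earlier analysis we know is Foucart's, which assumes $\delta_{3J}<1/\sqrt3$ and extends to jointly sparse vectors (Foucart, 2011b). It treats selection and refitting by two separate isometry estimates, the second of which leads to a quadratic inequality. It involves no kernel or ridge penalty and uses an isometry condition of order $3J$, whereas Li et al.\ (2026) assume order $2J$. Zhang et al.\ (2025) also work at order $3J$. At order $2J$, Huang et al.\ (2018) give the sufficient condition $\delta_{2J}\le0.1599$. Jain et al.\ (2011) reach $\delta_{2J}<1/3$ with a shortened gradient step, by tracking the decrease of the loss.

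Several of our ingredients come from this literature. The decomposition of a gradient step into signal, design error and noise, and the vanishing of the gradient on the active set, are standard. The exchange of missed and wrongly selected indices is taken from Foucart (2011a). Chen and Maleki (2026) measure iterative hard thresholding in the norm of the largest coordinates, as we do. The step we have not found elsewhere is to write the refit as an implicit equation for the \emph{whole} score error and to absorb that error in this norm. Selection and refitting then share one estimate, and the kernel and penalty need no treatment of their own.

Section \ref{s:id} deals with identification, Section \ref{s:est} defines the algorithm, and Section \ref{s:th} states the main theorem. Section \ref{s:disc} concludes. The supplement contains the proofs and examples.

\section{Identifiability Conditions}\label{s:id}

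Theorem 1 of Li et al.\ (2026) concerns $L$ candidate instruments, fewer than $U\le L$ of which are invalid. After truncation to $R$ basis functions, with the remainder dropped as in their proof, the moment equations are
\begin{equation}\label{id}
\Gamma^*=\beta+\mathbf c\,b,\qquad \|\beta\|_0<U,
\end{equation}
where $\Gamma^*\in\mathbb R^L$ and $\mathbf c\in\mathbb R^{L\times R}$ are known. The true parameters form one solution $(\beta,b)$. For each set $S$ of $L-U+1$ instruments, let $F_S=\{b:\mathbf c_Sb=\Gamma^*_S\}$.

\begin{prop}\label{p:id}
System \eqref{id} has a unique solution if and only if all nonempty $F_S$ equal the same single point. This holds if every $R$ rows of $\mathbf c$ are linearly independent and $U\le(L-R+2)/2$.
\end{prop}

When each nonempty $F_S$ is a single point, this gives their Theorem 1 and Corollary 1. Sets with several solutions cannot be ignored (Example \ref{e:id}). We claim no novelty for the criterion: see Kang et al.\ (2016) for $R=1$, and Liang et al.\ (2022) and Mei et al.\ (2026) for general $R$.

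\section{Estimation}\label{s:est}

Take $\mathcal T=[0,1]$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$, with norm $\|\cdot\|_K$ and $K_t=K(t,\cdot)$. Let $\mu$ be the sampling measure. This is the uniform distribution on the grid $t_1,\dots,t_m$, or Lebesgue measure if whole curves are observed. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and define
\[
Tf=\int f(t)K_t\,d\mu(t),\qquad\text{so that}\qquad
\langle Tf,g\rangle_K=\langle f,g\rangle_\mu\quad(g\in\mathcal H).
\]
The design is regarded as fixed. Put $G=n^{-1}\sum_iX_iX_i^\top$ and $\bar E=n^{-1}\sum_iX_iE_i$.

For a vector $x$ of $p$ functions, $x|_A$ has the coordinates outside $A$ set to zero, and $\|x\|^2=\sum_\ell\|x_\ell\|^2$ for each of our norms. Operators on functions act coordinatewise, while matrices mix coordinates.

For $\lambda=\lambda_K>0$, the smooth part of the FGSDAR loss is
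\[
\frac1{2n}\sum_{i=1}^n\|Z_i-X_i^\top C\|_\mu^2+\frac\lambda2\|C\|_K^2 .
\]
By \eqref{model}, its negative gradient in $\mathcal H^p$ is
\begin{equation}\label{grad}
g(C)=\zeta-\Lambda(C-C^*),\qquad \Lambda=GT+\lambda I,\qquad \zeta=T\bar E-\lambda C^*.
\end{equation}

All computations take place in a space $V$. For a finite grid, $V$ is the span of the $K_{t_j}$ and the $C^*_\ell$; otherwise $V=\mathcal H$. Fix a linear map $Q:V\to V$ to scale the gradient. Also fix a seminorm $\|\cdot\|$ on $V$, induced by a positive semidefinite inner product, in which scores are ranked and errors are measured. Li et al.\ (2026) use the $L^2$ norm.

\begin{alg}[FGSDAR]\label{a}
Given $C^0\in V^p$ and $J\le p$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Form the scores $u^k=C^k+Qg(C^k)$.
\item Let $A^k$ index the $J$ largest values of $\|u^k_\ell\|$, with ties broken arbitrarily.
\item Let $C^{k+1}$ minimize the loss among vectors supported on $A^k$. Equivalently, $C^{k+1}$ is supported on $A^k$ and $g(C^{k+1})|_{A^k}=0$.
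\end{enumerate}
\end{alg}

We leave $Q$ free because Li et al.\ (2026) use three scalings. In representer coordinates $T$ is the kernel matrix divided by $m$. Their displayed algorithm therefore has $Q=nm^2T$, and their convergence proof divides this by $nm$. Their lemma on coordinatewise minimizers, from which the algorithm is derived, has the \emph{blockwise scaling} $Q=(T+\lambda I)^{-1}$. That lemma thresholds in the norm
\[
\|f\|_\lambda=(\|f\|_\mu^2+\lambda\|f\|_K^2)^{1/2}.
\]

\section{Theoretical Properties}\label{s:th}

Let $A^*=\{\ell:C^*_\ell\ne0\}$.

\begin{asmp}\label{as1}
$C^*\in\mathcal H^p$ and $|A^*|\le J$.
\end{asmp}

\begin{asmp}\label{as2}
Every principal submatrix of $G$ of order at most $2J$ has its eigenvalues in $[c_-,c_+]$, where $c_->0$. Put $\theta=\max\{1-c_-,c_+-1\}$ and $c=\min\{1,c_-\}$.
\end{asmp}

\begin{asmp}\label{as3}
$G_{\ell\ell}=1$ for all $\ell$. The processes $E_i$ are independent, and $\mathbb E\,e^{sE_i(t)}\le e^{s^2\sigma_E^2/2}$ for all $s$ and $t$.
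\end{asmp}

The first two are the sparsity and sparse Riesz conditions of Li et al.\ (2026), and $\theta$ is their $\theta_{J,J}$. The third is used only for the probability bound. Their proof of that bound also uses standardized columns and sub-Gaussian errors, although their stated assumption gives only second moments.

For $|A|=J$, let $r^A$ be the vector supported on $A$ that solves $(\Lambda r^A)|_A=\zeta|_A$. Define $h=\max_{|A|=J}\|r^A\|$. On a grid, in the notation of Li et al.\ (2026),
\[
h=h(J,\lambda)=\max_{|A|=J}\Big\|(T^A_{nm}+\lambda I)^{-1}\Big(\frac1{nm}\sum_{i,j}E_i(t_j)K_{t_j}X_{i,A}-\lambda C^*_A\Big)\Big\|.
\]
With operator norms taken on $(V,\|\cdot\|)$, let $\vartheta$ be any number satisfying
\begin{equation}\label{vt}
\vartheta\ \ge\ \|I-Q(T+\lambda I)\|+\theta\,\|QT\|.
\end{equation}

\emph{Under the blockwise scaling one may take $\vartheta=\theta$, in both $\|\cdot\|_\mu$ and $\|\cdot\|_\lambda$.} Indeed, the first term of \eqref{vt} vanishes. If $w=QTf$, pairing $(T+\lambda I)w=Tf$ with $w$ gives $\|w\|_\lambda^2=\langle f,w\rangle_\mu$. Hence $\|w\|_\mu\le\|w\|_\lambda\le\|f\|_\mu\le\|f\|_\lambda$.

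\begin{thm}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold.

{\rm(i)} Suppose $\vartheta<1/3$, and set
\[
\rho=\frac{2\vartheta}{1-\vartheta},\qquad
\gamma=\frac{2+2\rho}{3+\rho},\qquad
b_1=1+\vartheta,\qquad
b_2=\frac{\gamma b_1}{1-\gamma}+1 .
\]
Then $\rho<\gamma<1$, and for every $k\ge0$,
\begin{align}
\big\|C^*|_{A^*\setminus A^{k+1}}\big\|&\le\gamma^{k+1}\|C^*\|+\frac{\gamma}{1-\gamma}\,h,\label{b1}\\
\|C^{k+1}-C^*\|&\le b_1\gamma^k\|C^*\|+b_2h.\label{b2}
\end{align}
Both bounds remain true with $\gamma^{k+1}$ and $\gamma^k$ replaced by $\rho^{k+1}$ and $\rho^k$.

{\rm(ii)} Let Assumption \ref{as3} also hold, and let $\nu\in(0,1/2)$. Put
\[
a=2\sigma_E\sqrt{J\log(p/\nu)/n},\qquad b=\sqrt\lambda\,\|C^*\|_K.
\]
With probability at least $1-2\nu$,
\[
h\le\frac ac+\frac b{2\sqrt c}\quad\text{if }\|\cdot\|=\|\cdot\|_\mu,
\qquad
h\le\frac{\kappa(a+b)}c\quad\text{if }\|\cdot\|\le\kappa\|\cdot\|_\lambda\text{ on }V.
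\]
\end{thm}

In particular, if $\theta<1/3$ and all $\|C^*_\ell\|_K\le1$, then in the norm $\|\cdot\|_\mu$,
\begin{equation}\label{rate}
h\le3\sigma_E\sqrt{J\log(p/\nu)/n}+\sqrt{J\lambda/2}.
\end{equation}
The bound printed in Li et al.\ (2026) is
\begin{equation}\label{theirs}
h\le\sigma_E\sqrt{J\log(p/\nu)}\,
\sqrt{\frac{\operatorname{tr}\{K(K+\lambda I)^{-1}\}}{nm}+\frac1n}+J\sqrt{\lambda/2}.
\end{equation}
So \eqref{rate} implies \eqref{theirs} with a factor $3$ on the first term. It also removes the trace and improves $J$ to $\sqrt J$ in the second term.

Inequalities \eqref{b1} and \eqref{b2}, and the formula for $b_2$, have exactly the printed form. The statement differs from the printed one in four respects.

\emph{The constants.} The constant $\gamma$ in their supplement is a product of a factor at least $1+\sqrt2$ and a factor at least $1$. Their hypothesis $\gamma<1$ is therefore never met, and we replace it by $\vartheta<1/3$. Some condition on the scaling is necessary, because the unnormalized iteration can cycle even for an orthogonal design (Example \ref{e:scale}). Their $b_1$ is $1+\theta\tau/c_-(J)$, where the ratio of traces $\tau=\operatorname{tr}(K)/\operatorname{tr}(K+\lambda I)$ stands in for an operator norm. Under the blockwise scaling we use that norm itself and obtain $b_1=1+\theta\|(T+\lambda I)^{-1}T\|$.

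\emph{A sign.} Their $h$ contains $+\lambda C^*_A$. With that sign \eqref{b2} is false (Example \ref{e:prob}).

\emph{The probability bound.} As printed, \eqref{theirs} fails for heavy-tailed errors and for large $\|C^*\|_K$. It also fails for Gaussian errors unless its numerical constant is increased (Example \ref{e:prob}).

\emph{The grid.} Their proof identifies $T$ with the integral operator of $K$, which amounts to $\|\cdot\|_2=\|\cdot\|_\mu$. Theorem \ref{main} also applies to the Lebesgue norm $\|\cdot\|_2$ on a finite grid. In that case $\kappa^2\le\sup_tK(t,t)/\lambda$ is admissible, and $\|QT\|$ is finite because $V$ is finite-dimensional. Some dependence on the grid is unavoidable (Example \ref{e:grid}). Once the grid is fine enough, the condition $\theta<1/3$ is again sufficient.

\begin{cor}\label{c:grid}
Let Assumptions \ref{as1} and \ref{as2} hold with $\vartheta=\theta<1/3$. Use the blockwise scaling and rank the scores by $\|\cdot\|_2$. Suppose that $\big|\|f\|_2^2-\|f\|_\mu^2\big|\le\lambda\|f\|_K^2$ on $V$. Let $D_k=\|C^*|_{A^*\setminus A^k}\|_2$, and let $h_\lambda$ be $h$ computed in $\|\cdot\|_\lambda$. Then, with $b=\sqrt\lambda\|C^*\|_K$,
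\begin{align*}
D_{k+1}&\le\rho(D_k+\sqrt2\,b)+2(1+\rho)h_\lambda,\\
\|C^{k+1}-C^*\|_2&\le b_1(D_k+\sqrt2\,b)+h_\lambda .
\end{align*}
Theorem \ref{main}(ii) bounds $h_\lambda$ with $\kappa=1$.
\end{cor}

\section{Discussion}\label{s:disc}

The proof uses $\lambda>0$ only to make the linear systems solvable. Taking $K\equiv1$, $\lambda=0$ and $Q=I$ therefore shows that scalar hard thresholding pursuit with unit step converges under $\delta_{2J}<1/3$. We do not claim that $1/3$ is sharp. The outcome-model bounds and the nullity test of Li et al.\ (2026), their Theorems 3 and 4, are separate results and are not treated here.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of the Main Results}

\begin{proof}[\bf Proof of Proposition \ref{p:id}]
The vector $b$ determines $\beta=\Gamma^*-\mathbf cb$. This $\beta$ has at least $L-U+1$ zeros exactly when $b\in\bigcup_SF_S$, which proves the equivalence. For the last claim, any two sets $S,S'$ share at least $L-2U+2\ge R$ rows. So $b\in F_S$ and $b'\in F_{S'}$ force $b=b'$.
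\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(i)]
Put $N(x)=\max_{|B|\le J}\|x|_B\|$, $D_k=\|C^*|_{A^*\setminus A^k}\|$ and
\[
M=I-Q\Lambda=\{I-Q(T+\lambda I)\}+(I-G)QT .
\]
A block of $I-G$ with at most $J$ rows and $J$ columns lies in a principal submatrix of order at most $2J$, so its norm is at most $\theta$. It has the same bound on vectors of functions, as one sees by expanding in an orthonormal basis. Hence
\begin{equation}\label{M}
N(Mx)\le\vartheta\|x\|\quad\text{whenever $x$ has at most $J$ nonzero coordinates.}
\end{equation}
Applying $Q$ to the equation that defines $r^B$ gives, for $|B|=J$,
\begin{equation}\label{r}
r^B=(Mr^B+Q\zeta)|_B,\qquad\text{and so}\qquad N(Q\zeta)\le(1+\vartheta)h.
\end{equation}

\emph{Root finding.} Fix $k$ and write $A=A^k$, $v=u^{k+1}-C^*$ and $y=C^*|_{A^*\setminus A}$. By \eqref{grad}, $v=M(C^{k+1}-C^*)+Q\zeta$. The gradient vanishes on $A$, so $C^{k+1}=u^{k+1}|_A$, that is, $C^{k+1}-C^*=v|_A-y$. Therefore
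\begin{equation}\label{key}
\boxed{\,v=M(v|_A)-My+Q\zeta.\,}
\end{equation}
Apply $N$ and use \eqref{M} and \eqref{r}:
\begin{equation}\label{N}
N(v)\le\vartheta N(v)+\vartheta\|y\|+(1+\vartheta)h .
\end{equation}

\emph{Support detection.} Let $P=A^*\setminus A^{k+1}$ and $P'=A^{k+1}\setminus A^*$. Then $|P|\le|P'|\le J$, every score in $P'$ is at least as large as every score in $P$, and $C^*$ vanishes on $P'$. Thus $\|u^{k+1}|_P\|\le\|u^{k+1}|_{P'}\|=\|v|_{P'}\|$, and
\begin{equation}\label{D}
D_{k+1}=\|(u^{k+1}-v)|_P\|\le\|v|_{P'}\|+\|v|_P\|\le2N(v).
\end{equation}

Since $\|y\|=D_k$, inequalities \eqref{N} and \eqref{D} give
\[
D_{k+1}\le\rho D_k+2(1+\rho)h .
\]
Now $D_0\le\|C^*\|$, $\rho<1$ and $2(1+\rho)/(1-\rho)=\gamma/(1-\gamma)$. Hence $D_k\le\rho^k\|C^*\|+\gamma h/(1-\gamma)$ for all $k\ge0$. As $\gamma-\rho=(1-\rho)(2+\rho)/(3+\rho)>0$, this proves \eqref{b1}.

\emph{Estimation error.} Restrict \eqref{key} to $A$ and subtract \eqref{r} with $B=A$. The vector $w=v|_A-r^A$ satisfies $w=(Mw-My)|_A$, so \eqref{M} gives $\|w\|\le\rho\|y\|/2$. Since $w$ and $y$ have disjoint supports,
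\begin{equation}\label{err}
\|C^{k+1}-C^*\|=\|w-y+r^A\|\le\sqrt{1+\rho^2/4}\,\|y\|+h\le b_1\|y\|+h,
\end{equation}
where we used $\rho^2/4\le\rho/4\le\vartheta$. Inserting the bound on $\|y\|=D_k$ yields \eqref{b2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(ii)]
Each $\bar E_\ell(t)$ is sub-Gaussian with variance proxy $\sigma_E^2/n$. We use the standard Gaussian linearization. For an independent standard normal $\xi$,
\[
\mathbb E\exp\Big\{\frac{n\bar E_\ell(t)^2}{4\sigma_E^2}\Big\}
=\mathbb E\exp\Big\{\frac{\xi\sqrt n\,\bar E_\ell(t)}{\sqrt2\,\sigma_E}\Big\}
\le\mathbb E\,e^{\xi^2/4}=\sqrt2 .
\]
By Jensen's inequality in $t$, the same bound holds with $\|\bar E_\ell\|_\mu^2$ in place of $\bar E_\ell(t)^2$. Markov's inequality and a union bound give $\max_\ell\|\bar E_\ell\|_\mu\le a/\sqrt J$ with probability at least $1-\sqrt2\,\nu$.

On this event, fix $|A|=J$ and write $r=r^A$, $x=\|r\|_\mu$ and $z=\sqrt\lambda\|r\|_K$. Pairing $(\Lambda r)|_A=\zeta|_A$ with $r$ in $\mathcal H^p$ gives
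\[
cx^2+z^2\le\langle\bar E,r\rangle_\mu-\lambda\langle C^*,r\rangle_K\le ax+bz .
\]
Since $bz-z^2\le b^2/4$, we have $cx^2\le ax+b^2/4$, and hence $x\le a/c+b/(2\sqrt c)$. Since $c\le1$, we also have $c\|r\|_\lambda^2\le(a+b)\|r\|_\lambda$. These are the two claims.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:grid}]
Inequalities \eqref{N} and \eqref{err} do not depend on how $A^k$ was chosen, so they hold in $\|\cdot\|_\lambda$. Inequality \eqref{D} holds in the ranking norm $\|\cdot\|_2$. Combine them using $\|\cdot\|_2\le\|\cdot\|_\lambda$ and $\|y\|_\lambda\le\|y\|_2+\sqrt2\,b$, both of which follow from the hypothesis on the grid.
\end{proof}

\section{Additional Examples}

In Examples \ref{e:scale} and \ref{e:prob} we take $K\equiv1$ and errors constant in $t$. Functions are then numbers, and $T=1$.

\begin{example}\label{e:id}
Let $L=4$, $R=U=2$ and $\Gamma^*=(1,1,1,1)^\top$, and let $\mathbf c$ have rows $(1,0)$, $(1,0)$, $(1,0)$, $(0,1)$. Every triple of equations with a unique solution gives $b=(1,1)$. Yet $b=(1,s)$ and $\beta=(0,0,0,1-s)$ solve \eqref{id} for every $s$.
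\end{example}

\begin{example}\label{e:scale}
Let $p=2$, $J=m=1$, $G=I$, $C^*=(1,0)$, $\lambda=n^{-1/2}$ and $\bar E=(0,n^{-1/2})$, so that $h\le n^{-1/2}$. Use the unnormalized scaling $Q=n$. After fitting on $\{1\}$ the scores are $(1/(1+\lambda),\sqrt n)$. After fitting on $\{2\}$ they are $(n,n^{-1/2}/(1+\lambda))$. The active set alternates forever, and the whole signal is missed at every other step. Thus \eqref{b1} cannot hold with any $\gamma<1$ independent of $n$.
\end{example}

\begin{example}\label{e:prob}
Let $p=J=1$ and $X_i=1$. For every $k\ge1$, the error $C^k-C^*$ equals $(\bar E-\lambda C^*)/(1+\lambda)$, and its absolute value is our $h$. With the opposite sign in its definition, $h$ would vanish at $\bar E=-\lambda C^*\ne0$, where the error does not.

The right side of \eqref{theirs} is at most $\sigma_E\sqrt{(1+1/m)\log(1/\nu)/n}+\sqrt{\lambda/2}$. With either sign, this bound fails in each of three cases:
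\begin{enumerate}
\item $|C^*|\to\infty$, since then $h\to\infty$.
\item $C^*=0$, the errors are Student $t_3$, and $\nu\to0$. The $(1-2\nu)$-quantile of $h$ then grows like a power of $1/\nu$.
\item $C^*=0$, the errors are $N(0,s^2)$ with $(1+1/m)(1+\lambda)^2\sigma_E^2/2<s^2<\sigma_E^2$, and $\nu\to0$. The quantile is then asymptotic to $s\sqrt{2\log(1/\nu)/n}/(1+\lambda)$.
\end{enumerate}
\end{example}

\begin{example}\label{e:grid}
Let $p=J=1$ and $X_i=1$, and fix the grid. Take $K(s,t)=e^{-|s-t|}$ and a function $C^*$ with $\|C^*\|_K=1$ that vanishes on the grid. Then $TC^*=0$, so $r^{\{1\}}=(T+\lambda I)^{-1}T\bar E-C^*$. As $n\to\infty$, the Lebesgue norm of $r^{\{1\}}$ tends in probability to $\|C^*\|_2>0$. The right side of \eqref{theirs} tends to $\sqrt{\lambda/2}$, which is smaller when $\lambda$ is small.
\end{example}

\end{document}
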